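# SHARP PARAMETER CONDITIONS FOR THE BOUNDEDNESS AND LIMITING BEHAVIOR OF A NON-INTERIOR-POINT HOMOTOPY FOR SOLVABLE $P_*$-COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li introduced a regularized non-interior-point homotopy with $3n$ parameters. They found rays in the parameter space along which it stays bounded for every solvable $P_*$-complementarity problem. For $P_*$-functions on $R^n$, $n\ge3$, we determine all parameter sequences tending to zero that have this property. We also determine all those for which, in addition, every accumulation point is a Pareto minimal solution. The answers depend on the regularity of the function. Monotone counterexamples show that one set of conditions is exact for continuous, $C^\infty$, and Gevrey functions. Strictly weaker conditions, which let the regularization weights vanish at different rates, are exact for real analytic functions. Among the standard Denjoy–Carleman classes, the change occurs precisely at quasianalyticity. For rays, we obtain the largest parameter ranges in which the boundedness theorem and the least element theorem of Zhao and Li hold.

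**Key words.** complementarity problems, non-interior-point methods, $P_*$-functions, Tikhonov regularization, Pareto minimal solutions, quasianalytic classes

**AMS subject classifications.** 90C33, 90C31, 65K10, 26E10

## 1. Introduction

Given a continuous function $f:R^n\to R^n$, the complementarity problem (CP) asks for a vector $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$
Write $\pi_i(x,z)=(x_i-z_i)(f_i(x)-f_i(z))$. We call $f$ a $P_0$-function if any two distinct points $x,z$ admit an index $i$ with $x_i\ne z_i$ and $\pi_i(x,z)\ge0$. We call it a $P_*$-function if there is a constant $\kappa\ge1$ such that
$$\sum_i\pi_i(x,z)^-\le\kappa\sum_i\pi_i(x,z)^+\qquad\text{for all }x,z\in R^n.\tag{1.1}$$
Monotone functions are the case $\kappa=1$, and every $P_*$-function is a $P_0$-function.

Zhao and Li [14] added a Tikhonov term to the homotopy of Hotta and Yoshise [5]. For fixed $p>0$ and $q\ge1$, their map is
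$$H(u,x,y)=\Big(u,\ \ x+y-\sqrt{(x-y)^2+4u^q},\ \ y-f(x)-\operatorname{diag}(u^p)x\Big).$$
If $f$ is a $P_0$-function, the equation $H=\omega$ has a unique solution $(u,x(\omega),y(\omega))$ for each $\omega=(u,\beta,\gamma)\in R^n_{++}\times R^{2n}$. Along a ray $\omega=\theta(a,b,c)$, $\theta\in(0,1]$, these solutions form a continuous trajectory [14, Theorem 4.2]. For solvable $P_*$-problems, Zhao and Li proved the following.

- The trajectory is bounded if $b\le0$ and either $p\le1$ or $c>0$ [14, Theorem 4.3].
- It converges to the least element of the solution set, when there is one, if $p<1$ and $b\le0$, or if $p<q$ and $b=c=0$ [14, Theorem 5.1].
- In the same two cases, its accumulation points are weak Pareto minimal solutions [14, Theorem 5.3].

The closest related work concerns the Tikhonov trajectory (Facchinei and Kanzow [3], Sznajder and Gowda [12]) and a companion trajectory of Zhao and Li [15]. There, too, the regularization weights vanish at a common rate, and the conditions obtained are sufficient ones. The map $H$, however, allows each of its $3n$ parameters to be reduced separately. We ask exactly how $\omega$ may tend to zero if the guarantees above are to survive. To our knowledge, this has not been determined even for rays.

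For $n\ge3$ we give necessary and sufficient conditions (Theorems 5.2 and 6.1). As an illustration, take $\beta=\gamma=0$ and $u=(\theta^{\alpha_1},\dots,\theta^{\alpha_n})$ with $\alpha>0$, and put $A=\max_i\alpha_i/\min_i\alpha_i$. The table shows when each conclusion holds, as $\theta\to0$, for all solvable $P_*$-problems of the given regularity.

| Regularity of $f$ on $R^n$ | Bounded | Bounded, with Pareto minimal accumulation points |
|---|---|---|
| continuous, $C^\infty$, or Gevrey | $A=1$ and $p\le q$ | $A=1$ and $p<q$ |
| quasianalytic, analytic, or affine | $A\le q/p$ | $A<q/p$ |

The examples that prove necessity are monotone, and their solution sets are polyhedra with a least element. The gap between the two rows is therefore caused by regularity alone. For rays we find, among other things, that the assumption $b\le0$ is superfluous for boundedness when $p\le1$ and indispensable when $p>1$.

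The second row rests on a Farkas-type inequality for quasianalytic $P_*$-functions (Proposition 4.1). Several earlier ideas lie behind it. Bounds that are uniform over diagonal weights are known for linear least squares from Stewart [10] and Todd [13]. Rockafellar [8] showed that faithfully convex functions, which include the analytic ones, share some duality properties of linear functions. Bolte and Pauwels [2] showed that smooth convex data can give pathological paths that definable data cannot. Our proof combines a connectedness theorem of Gowda and Sznajder [4] with the classical principle that an analytic curve has no end point (Milnor [7], Sullivan [11]).

Section 2 states the conditions, and section 3 constructs the examples. The Farkas-type inequality is proved in section 4. Boundedness is treated in section 5 and limiting behavior in section 6. Section 7 contains final remarks.

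*Notation.* Throughout, $n\ge2$ and $\|\cdot\|$ is the maximum norm. We write $r^\pm=\max\{\pm r,0\}$, $e$ for the vector of ones, and $x_K$ for a subvector. Products and powers of vectors are componentwise. A maximum over the empty set is $0$. A solution $w$ is *Pareto minimal* if no other solution $v$ satisfies $v\le w$. It is the *least element* if $w\le v$ for all solutions $v$.

## 2. The homotopy with independent parameters

For $\omega=(u,\beta,\gamma)$, put
$$d=u^p,\qquad \mu=u^q,\qquad l=\beta/2,\qquad g=\gamma-l+dl,\qquad \rho=\|(d,\mu,g,l)\|.$$
Let $x=x(\omega)$, $s=x-l$, and $t=y(\omega)-l$. By [14, Lemma 2.2], the equation $H=\omega$ amounts to
$$s>0,\qquad t>0,\qquad st=\mu,\qquad f(x)=t-ds-g.\tag{2.1}$$
For $r>0$ define
$$\varphi_i(r)=d_ir+g_i-\mu_i/r,\qquad \psi_i(r)=l_i+\mu_i/r.$$
These functions depend only on $\omega$. The first is strictly increasing, the second is strictly decreasing, and
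$$f_i(x)=-\varphi_i(s_i),\qquad x_i=\psi_i(t_i).\tag{2.2}$$

A *schedule* is a sequence $\omega^k\to0$ in $R^n_{++}\times R^{2n}$. We write $x^k=x(\omega^k)$ and usually omit $k$ from the other quantities. If $x^k\to w$ along a subsequence, then (2.1) shows that $s\to w$, that $t\to f(w)$, and that $w$ solves the CP.

**Example 2.1.** Fix $i\ne j$, $\lambda\in R$, and $h>0$. Let
$$f_i(x)=-\lambda x_j,\qquad f_j(x)=\lambda x_i+h,$$
and let the other components vanish. This function is monotone and affine, and $0$ is the least element of its solution set. By (2.2),
$$\varphi_i(s_i)=\lambda\psi_j(t_j).\tag{2.3}$$

Thus the regularization of one coordinate has to compensate for the smoothing of another. This suggests the first and third of the following conditions on a schedule.

**Condition 2.1.** *For every $C>0$ there is an $R\ge1$ such that, for all large $k$,*
$$\varphi_i(R)\ge C\psi_j(R)^+\qquad\text{for all }i\ne j.\tag{2.4}$$

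**Condition 2.2.** *There is an $R\ge1$ such that, for all large $k$, $R\varphi_i(R)\ge\rho$ for all $i$.*

**Condition 2.3.** *For every $C>0$ and $r>0$ we have, for all large $k$,*
$$\varphi_i(r)\ge C(|l_j|+\mu_j)\qquad\text{for all }i\ne j.$$

The inequalities in Conditions 2.1 and 2.2 persist when $R$ is increased. Condition 2.3 implies Condition 2.1.

*Remark 2.1.* Suppose that $\beta=\gamma=0$. Then (2.4) reads $d_iR^2\ge\mu_i+C\mu_j$, so Condition 2.1 means $\max_iu_i^q=O(\min_iu_i^p)$. Given this, Condition 2.2 means $\max_iu_i=O(\min_iu_i)$. Condition 2.3 means $\max_iu_i^q=o(\min_iu_i^p)$.

We next specify the regularity classes. Let $1=M_0\le M_1\le\cdots$ be a logarithmically convex sequence with $\sup_{\nu\ge1}(M_{\nu+1}/M_\nu)^{1/\nu}<\infty$. The *Denjoy–Carleman class* $C^M$ consists of the smooth functions $F$ that satisfy, on each compact set and for some constant $B$,
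$$|\partial^\alpha F|\le B^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\qquad\text{for all multi-indices }\alpha.$$
It contains the analytic functions and is closed under sums, products, and composition [1]. It is *quasianalytic* if a member with a vanishing Taylor series at one point of a connected domain must vanish identically.

By the Denjoy–Carleman theorem [9, Chapter 19], $C^M$ is quasianalytic if and only if
$$\sum_\nu \frac{M_\nu}{(\nu+1)M_{\nu+1}}=\infty.$$
Otherwise it contains a nonzero function on $R$ with compact support. The choice $M_\nu=1$ gives the real analytic functions. The choices $M_\nu=(\nu!)^\delta$, $\delta>0$, give the Gevrey classes, which are not quasianalytic. By a *regularity class* we mean $C^0$, $C^\infty$, or a class $C^M$. The first two count as nonquasianalytic.

We shall use (1.1) in the following form:
$$\pi_i(x,z)\le A_i-B_i\ \text{ with }A_i,B_i\ge0\text{ for all }i\quad\Longrightarrow\quad\sum_iB_i\le\kappa\sum_iA_i.\tag{2.5}$$
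This holds because $\kappa\pi_i^+-\pi_i^-=\max\{\kappa\pi_i,\pi_i\}\le\kappa A_i-B_i$. In particular, if all the $\pi_i(x,z)$ are nonpositive, then they all vanish.

**Lemma 2.1.** *Let $f$ be a continuous $P_*$-function, let $\rho\le1$, and let $x=x(\omega)$. There are constants $C_0>0$ and $C_z$ $(z\in R^n)$, independent of $\omega$, such that*
$$\pi_i(x,z)\le(l_i-z_i)t_i+C_z(1+s_i),\tag{2.6}$$
$$\|t\|\le C_0(1+\|s\|).\tag{2.7}$$
*Moreover, every solution $v$ of the CP satisfies*
$$\pi_i(x,v)\le\mu_i+l_i(t_i-f_i(v))-(x_i-v_i)(d_is_i+g_i).\tag{2.8}$$

*Proof.* By (2.1),
$$\pi_i(x,z)=\mu_i+(l_i-z_i)t_i-(s_i+l_i-z_i)(d_is_i+g_i+f_i(z)).$$
Dropping the term $-d_is_i^2$ gives (2.6). For $z=2e$ we get $\pi_i\le C_{2e}(1+s_i)-t_i$, and (2.7) follows from (2.5). Finally, (2.8) follows from (2.1) and the inequality $(s_i-v_i)(t_i-f_i(v))\le\mu_i$, as in [14, Lemma 4.2]. $\square$

## 3. Necessity of the conditions

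Two of the conditions are already forced by affine problems.

**Proposition 3.1.** *Fix a schedule.*

(i) *If $\{x^k\}$ is bounded for every function in Example 2.1, then Condition 2.1 holds.*

(ii) *If $x^k\to0$ for every function in Example 2.1, then Condition 2.3 holds.*

*Proof.* (i) Take $h=1$ and $\lambda\in\{0,C\}$. Let $R\ge1$ bound $s$ and $t$ along the schedule, for both values of $\lambda$ and all pairs $i\ne j$. Then (2.3) gives $\varphi_i(R)\ge\lambda\psi_j(R)$ for both values, which is (2.4).

(ii) Here $s_i\to0$ and $t_j\to h$. Apply (2.3) with $(\lambda,h)=(C,1)$ and with $(\lambda,h)=(-C,5)$. For large $k$ we obtain
$$\varphi_i(r)\ge C(l_j+\mu_j/2),\qquad \varphi_i(r)\ge-C(l_j+\mu_j/4).$$
Adding these gives $C\mu_j\le8\varphi_i(r)$, and then $C|l_j|\le3\varphi_i(r)$. Since $C$ is arbitrary, Condition 2.3 follows. $\square$

The next construction accounts for Condition 2.2. It describes one constraint $x_m\ge r_0$ by infinitely many tilted constraints $x_m+x_i/\nu\ge r_0$. Their weights are chosen so that the tilt outweighs the regularization of $x_i$.

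**Proposition 3.2.** *Let $n\ge3$, and let $C^M$ be nonquasianalytic. Suppose that a schedule satisfies Condition 2.1 but not Condition 2.2. Then there is a monotone, globally Lipschitz function $f$ of class $C^M$ for which $\{x^k\}$ is unbounded, although the solution set is a polyhedron with a least element.*

*Proof.* Since Condition 2.2 fails, there are an index $i$, a subsequence, and numbers $R_k\to\infty$ with $\varphi_i(R_k)<\rho_k/R_k$. We may assume that $\rho_k\le1$ and that $(d,\mu,g,l)/\rho$ converges to a vector $(\hat d,\hat\mu,\hat g,\hat l)$ of norm one. The functions $\varphi/\rho$ and $\psi/\rho$ then converge, locally uniformly on $(0,\infty)$, to limits $\hat\varphi$ and $\hat\psi$. We have $\hat\varphi_i\le0$ everywhere. Condition 2.1 gives an $R_0$ with
$$\hat\varphi_m(R_0)\ge\hat\psi_j(R_0)^+\qquad\text{for all }m\ne j.\tag{3.1}$$

Put $r_0=R_0+1$. We claim that distinct indices $i,m,j$ and a number $\lambda\in\{0,1\}$ can be chosen so that
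$$\hat\varphi_i\le0\ \text{ on }(0,\infty),\qquad \hat\varphi_m-\lambda\hat\psi_j>0\ \text{ on }[r_0,\infty).\tag{3.2}$$

*Case 1: some $\hat\varphi_m$ is not identically zero.* This function is strictly increasing or a nonzero constant. By (3.1) it is positive on $[r_0,\infty)$, so $m\ne i$. Take $\lambda=0$ and any third index $j$.

*Case 2: every $\hat\varphi_m$ vanishes identically.* Then $\hat d=\hat\mu=\hat g=0$, so some $\hat\psi_j\equiv\hat l_j$ is nonzero. It is negative by (3.1). Take $\lambda=1$, and choose $i$ and $m$ afresh as two indices different from $j$.

This proves the claim. By (3.2), we may pass to a further subsequence and renumber it so that its $k$th term satisfies
$$\varphi_i(k)\le\rho_k/k^2.\tag{3.3}$$

Take a nonzero $C^M$ function with compact support, square it, and integrate. After a translation and a scaling we obtain a nondecreasing function $\chi:R\to[0,1]$ of class $C^M$ that vanishes exactly on $(-\infty,0]$ and whose derivative has compact support. For $\nu\ge1$ put
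$$\delta_\nu=2^{-\nu}\min\{\rho_1,\dots,\rho_\nu\},\qquad \chi_\nu(x)=\delta_\nu\,\chi(r_0-x_m-x_i/\nu).$$
Define
$$f_i(x)=-\sum_{\nu\ge1}\frac{\chi_\nu(x)}{\nu},\qquad f_m(x)=-\sum_{\nu\ge1}\chi_\nu(x)-\lambda x_j,\qquad f_j(x)=\lambda x_m,$$
and let the other components vanish.

Since $\sum\delta_\nu\le1$, both series inherit the global derivative bounds of $\chi$. Hence $f$ is Lipschitz and of class $C^M$. It is monotone, being a sum of gradients of convex functions and a skew-symmetric linear map. For $x\ge0$, the inequality $f_m(x)\ge0$ forces $\lambda x_j=0$ and $\chi_\nu(x)=0$ for all $\nu$. It follows that the solution set is
$$\{x\ge0:\ x_m\ge r_0,\ \lambda x_j=0\},$$
a polyhedron with a least element.

Suppose that $x^k\to w$ along some subsequence. Then $s_m\to w_m\ge r_0$, and $t_j\to w_m$ if $\lambda=1$. By (2.2) and (3.2), there is an $\varepsilon>0$ such that
$$\sum_\nu\chi_\nu(x^k)=\varphi_m(s_m)-\lambda\psi_j(t_j)\ge2\varepsilon\rho_k$$
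for large $k$ in that subsequence. The terms with $\nu>k$ contribute at most $2^{-k}\rho_k$. Therefore, eventually,
$$\varphi_i(s_i)=\sum_\nu\frac{\chi_\nu(x^k)}{\nu}\ge\frac{\varepsilon\rho_k}{k}.$$
But eventually $s_i\le k$, so (3.3) bounds the left side by $\rho_k/k^2$. This is a contradiction. $\square$

## 4. A Farkas-type inequality

We now develop the tool that rules out such examples in quasianalytic classes. The first lemma is a form of the theorem of Gowda and Sznajder [4]. We include its short proof, which uses standard properties of the degree [6].

**Lemma 4.1.** *Let $G:R^n\to R^n$ be a continuous $P_0$-function and let $Z=G^{-1}(\bar y)$. If $E\subseteq Z$ is nonempty, compact, and open in $Z$, then $E=Z$, and $\bar y$ is an interior point of $G(R^n)$.*

*Proof.* Choose a bounded open set $U\supseteq E$ with $\bar U\cap Z=E$. For $z\in Z$ and $\varepsilon>0$, the map $x\mapsto G(x)+\varepsilon(x-z)$ is injective and sends $z$ to $\bar y$. Its degree on $U$ at $\bar y$ is therefore $\pm1$ if $z\in E$, and $0$ if $z\notin E$. For small $\varepsilon$ this degree equals $\deg(G,U,\bar y)$. Hence $\deg(G,U,\bar y)\ne0$ and $Z=E$. The degree remains nonzero at values near $\bar y$, so these values are attained. $\square$

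We need two results of Bierstone and Milman [1, sections 5 and 6]. Let $F$ be a real function on a Euclidean space, belonging to a quasianalytic class $C^M$, and let $F(z^0)=0$.

- *Resolution.* If $F\not\equiv0$, there are a $C^M$ manifold $W$ and a $C^M$ map $\Sigma$ from $W$ to the Euclidean space with two properties. Some compact subset of $W$ is mapped onto a neighborhood of $z^0$. Near each of its points, the zero set of $F\circ\Sigma$ is a union of coordinate hyperplanes in a $C^M$ chart centered at that point.
- *Łojasiewicz inequality.* There are $C,N>0$ such that $\operatorname{dist}(x,F^{-1}(0))^N\le C|F(x)|$ for $x$ near $z^0$.

For analytic functions, the next lemma follows from the parity theorem of Sullivan [11]. We give a proof that covers all quasianalytic classes. A function of $\varepsilon$ is called *flat* if it is $O(|\varepsilon|^N)$ as $\varepsilon\to0$ for every $N$.

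**Lemma 4.2.** *Let $F,\eta:R^n\to R$ belong to a quasianalytic class, and let $Z=F^{-1}(0)$. Suppose that, on some neighborhood of $z^0$ in $Z$, the function $\eta$ is injective and attains its minimum at $z^0$. Then $z^0$ is isolated in $Z$.*

*Proof.* We may take $z^0=0$ and $\eta(0)=0$. Suppose that $0$ is not isolated.

We first find a $C^M$ curve in $Z$ through $0$ on which $\eta$ is not identically zero. If $F\equiv0$, any line will do. Otherwise, lift a sequence in $Z\setminus\{0\}$ that tends to $0$ to a compact subset of $W$. Take a chart as above, with convex range, centered at an accumulation point of the lifts. The line joining the center to a nearby lift lies in the zero set of $F\circ\Sigma$. Its image under $\Sigma$ is the required curve.

By quasianalyticity, $\eta$ has a nonzero Taylor series along this curve. Denoting Taylor series at $0$ by hats, we thus have a formal curve $\hat\zeta(\varepsilon)$ with
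$$\hat\zeta(0)=0,\qquad \hat F\circ\hat\zeta=0,\qquad \hat\eta\circ\hat\zeta\ne0.$$
Among all such formal curves, choose one for which the order $N_0$ of $\hat\eta\circ\hat\zeta$ is least. After a formal change of parameter, $\hat\eta\circ\hat\zeta=\pm\varepsilon^{N_0}$. By Borel's theorem, there is a smooth curve $\zeta$ with Taylor series $\hat\zeta$. The function $F\circ\zeta$ is flat, and by the Łojasiewicz inequality so is $\operatorname{dist}(\zeta(\varepsilon),Z)$.

Since $\eta\ge0$ on $Z$ near $0$, the function $\eta(\zeta(\varepsilon))^-$ is flat. Hence $N_0$ is even. Now consider
$$\Phi(x,x')=F(x)^2+F(x')^2+(\eta(x)-\eta(x'))^2.$$
Near the origin, the zero set of $\Phi$ lies in the diagonal, because $\eta$ is injective on $Z$ there. Since $N_0$ is even, $\Phi(\zeta(\varepsilon),\zeta(-\varepsilon))$ is flat. The Łojasiewicz inequality for $\Phi$ shows that $\zeta(\varepsilon)-\zeta(-\varepsilon)$ is flat. Thus $\hat\zeta$ is a series in $\varepsilon^2$. Replacing $\varepsilon^2$ by $\varepsilon$ halves $N_0$, contrary to its minimality. $\square$

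Let $f$ be a continuous $P_*$-function. If each $G_i(x)$ is a nondecreasing function of the pair $(x_i,f_i(x))$, then $G$ is a $P_0$-function. We use this observation twice.

For disjoint index sets $K,L$ and a point $v$, define the *fiber*
$$Z_{K,L}(v)=\{x:\ x_i=v_i\text{ for }i\notin K,\ \ f_i(x)=f_i(v)\text{ for }i\notin L\}.$$
Lemma 4.1 applies to every fiber. To see this, put $G_i=f_i$ for $i\in K$, $G_i=x_i$ for $i\in L$, and $G_i=x_i+f_i$ otherwise. If $G(x)=G(v)$, then $\pi_i(x,v)$ equals $0$ on $K\cup L$ and $-(x_i-v_i)^2$ elsewhere. All these numbers vanish by (2.5). Hence $Z_{K,L}(v)=G^{-1}(G(v))$.

Given signs $\sigma_j=\pm1$ for $j\in L$, put
$$\eta_i(x)=x_i\quad(i\in K),\qquad \eta_j(x)=\sigma_jf_j(x)\quad(j\in L).$$
The vector $\eta(x)$ determines a point $x$ of the fiber. A nonempty *slice* of the fiber, obtained by fixing one $\eta_m$, is a fiber for the index sets $K\setminus\{m\}$ and $L\setminus\{m\}$.

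**Lemma 4.3.** *Let $f$ be a $P_*$-function of a quasianalytic class, and let $Z=Z_{K,L}(v)$.*

(i) *If $Z$ is bounded, it is a single point.*

(ii) *If $Z$ contains distinct points $z,z'$ with $\eta(z)\le\eta(z')$, then it contains an unbounded sequence along which $\eta$ is bounded above.*

*Proof.* We begin with a claim. Fix $m\in K\cup L$, and suppose that every bounded slice of $Z$ in the coordinate $\eta_m$ has at most one point. Let $Y\subseteq Z$ be compact. Suppose that, for some $\lambda\le\infty$, the set $Y_\lambda=Y\cap\{\eta_m<\lambda\}$ is nonempty and open in $Z$. Then $Z$ is a single point.

Indeed, for $x\in Y_\lambda$, the set $Y\cap\{\eta_m=\eta_m(x)\}$ is compact and open in its slice. By Lemma 4.1 it is the whole slice, and so it equals $\{x\}$. Thus $\eta_m$ is injective on $Y_\lambda$. A minimizer $z^0$ of $\eta_m$ on $Y$ lies in $Y_\lambda$. Since $Z$ is the zero set of a sum of squares of $C^M$ functions, Lemma 4.2 shows that $z^0$ is isolated in $Z$. Lemma 4.1 now gives $Z=\{z^0\}$.

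(i) We use induction on $|K\cup L|$. The case $K=L=\emptyset$ is trivial. The inductive step is the claim with $Y=Z$ and $\lambda=\infty$.

(ii) Choose the pair $z,z'$ so that the nonempty set $T=\{i:\eta_i(z)<\eta_i(z')\}$ has as few elements as possible. Let
$$Z'=Z_{K\cap T,\,L\cap T}(z')\subseteq Z,\qquad Y=\{x\in Z':\eta(x)\le\eta(z')\}.$$
Take $m\in T$ and $\lambda=\eta_m(z')$. By the minimality of $T$,
$$Y_\lambda=\{x\in Z':\ \eta_i(x)<\eta_i(z')\text{ for all }i\in T\}.$$
This set is open in $Z'$ and contains $z$. Since $Z'$ has at least two points, part (i) and the claim, applied to $Z'$, show that $Y$ is not compact. Being closed, $Y$ is unbounded. $\square$

**Proposition 4.1.** *Let $f$ be a $P_*$-function of a quasianalytic class, and put $C_1=n\kappa^2\max_{\|z\|\le1}\|f(z)\|$. Let $K,L$ be disjoint, let $\sigma\in\{-1,1\}^L$, and let $v$ satisfy $f_K(v)=0$ and $v_L=0$. Suppose that $Z_{K,L}(v)$ contains a point $w\ne v$ with*
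$$w\ge v,\qquad \sigma_j(f_j(w)-f_j(v))\ge0\quad(j\in L).$$
*Then*
$$\min_{i\in K}\big(-f_i(x)\big)\le C_1\max_{j\in L}(\sigma_jx_j)^+\qquad\text{for all }x\in R^n.\tag{4.1}$$

*Proof.* By Lemma 4.3, the fiber contains points $z^\nu$ with $\|z^\nu\|\to\infty$ and $\eta(z^\nu)$ bounded above. They satisfy $f_K(z^\nu)=0$ and $z^\nu_L=0$. Only their coordinates in $K$ vary, so
$$N_\nu:=\max_{i\in K}(z_i^\nu)^-\to\infty.$$
In both comparisons below, the products $\pi_i$ with $i\notin K\cup L$ do not depend on $\nu$.

Define $\bar z$ by $\bar z_j=-\sigma_j$ on $L$ and $\bar z_i=0$ elsewhere. Then
$$\pi_i(z^\nu,\bar z)\le\|f(\bar z)\|N_\nu+O(1)\quad(i\in K),\qquad \pi_j(z^\nu,\bar z)=-\eta_j(z^\nu)^-+O(1)\quad(j\in L).$$
By (2.5),
$$\sum_{j\in L}\eta_j(z^\nu)^-\le n\kappa\|f(\bar z)\|N_\nu+O(1).\tag{4.2}$$

Now fix $x$. Let $\Delta$ be the minimum in (4.1), and let $\xi$ be the maximum. We may assume that $\Delta>0$. Then
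$$\pi_i(x,z^\nu)\le-\Delta\,(z_i^\nu)^-+O(1)\quad(i\in K),\qquad \pi_j(x,z^\nu)\le\xi\,\eta_j(z^\nu)^-+O(1)\quad(j\in L).$$
By (2.5) and (4.2), $\Delta N_\nu\le C_1\xi N_\nu+O(1)$. Dividing by $N_\nu$ and letting $\nu\to\infty$ proves (4.1). $\square$

The last lemma of this section supplies the point $w$.

**Lemma 4.4.** *Let $f$ be a continuous $P_*$-function, let $v$ solve the CP, and let $K\ne\emptyset$ and $L$ be disjoint. Suppose that, for all $z\in R^n$,*
$$f_K(z)\ge0,\ z_L\ge0\quad\Longrightarrow\quad f_K(z)=0,\ z_L=0.\tag{4.3}$$
*Then $f_K(v)=0$, $v_L=0$, and $Z_{K,L}(v)$ contains a point $w\ne v$ with $w\ge v$ and $f_L(w)\ge f_L(v)$.*

*Proof.* The two equalities follow from (4.3). Define a $P_0$-function by
$$G_i(x)=\begin{cases}\min\{x_i-v_i,\ f_i(x)-f_i(v)\},&i\in K\cup L,\\ (x_i-v_i)+(f_i(x)-f_i(v)),&i\notin K\cup L.\end{cases}$$
By (4.3), $G$ omits the value $\delta e$ for every $\delta>0$. Lemma 4.1 therefore shows that $G$ has a zero $w\ne v$. On $K\cup L$ we have $w_i\ge v_i$ and $f_i(w)\ge f_i(v)$, so (4.3) gives $f_K(w)=0$ and $w_L=0$. Thus $\pi_i(w,v)$ equals $0$ on $K\cup L$ and $-(w_i-v_i)^2$ elsewhere. By (2.5), $w\in Z_{K,L}(v)$. $\square$

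## 5. Boundedness of the trajectory

We first prove an estimate that is uniform in all $3n$ parameters.

**Theorem 5.1.** *Let $f:R^n\to R^n$ be a $P_*$-function of a quasianalytic class, and let the CP be solvable. Then there is a constant $C>0$ such that*
$$\|x(\omega)\|\le CR$$
*whenever $\rho\le1$, $R\ge1$, and (2.4) holds with this $C$.*

*Proof.* Put $C_2=\max\{C_1,8n\kappa C_0\}$. It suffices to bound $\|s\|/R$ over the pairs $(\omega,R)$ that satisfy $\rho\le1$, $R\ge1$, and (2.4) with the constant $C_2$. Suppose that $\|s\|/R\to\infty$ along a sequence of such pairs. We may assume that each ratio $s_i/R$ and $t_i/R$ is either bounded or tends to infinity. Let
$$K=\{i:s_i/R\to\infty\},\qquad L=\{j:t_j/R\to\infty\},\qquad \xi=\max_{j\in L}x_j^+.$$
Then $K\ne\emptyset$, and $K\cap L=\emptyset$ because $s_it_i\le1$. By (2.2), (2.4), and the strict monotonicity of $\varphi_i$ and $\psi_j$, we eventually have
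$$-f_i(x)>\varphi_i(R)\ge C_2\xi\qquad\text{for all }i\in K.\tag{5.1}$$

We verify (4.3). Fix $z$ with $f_K(z)\ge0$ and $z_L\ge0$. The following estimates hold far enough along the sequence.

- For $i\in K$ we have $x_i-z_i\ge s_i/2$, so $\pi_i(x,z)\le-\frac12s_i(C_2\xi+f_i(z))$.
- For $j\in L$ we have $s_j\to0$, so $f_j(x)-f_j(z)\in[t_j/2,2t_j]$ by (2.1). Hence $\pi_j(x,z)\le2\xi t_j-\frac12z_jt_j$.
- For the other indices, (2.6) gives $\pi_i(x,z)\le O(R)$.

Eventually the norm $\|s\|$ is attained in $K$, and $\|t\|\le2C_0\|s\|$ by (2.7). Thus (2.5) yields
$$\tfrac12C_2\xi\|s\|+\tfrac12\sum_{i\in K}s_if_i(z)+\tfrac12\sum_{j\in L}t_jz_j\le4n\kappa C_0\,\xi\|s\|+O(R).$$
By the choice of $C_2$, both sums are $O(R)$. The definitions of $K$ and $L$ then force $f_K(z)=0$ and $z_L=0$. This proves (4.3).

By Lemma 4.4, Proposition 4.1 applies with all $\sigma_j=1$. It gives $\min_{i\in K}(-f_i(x))\le C_1\xi$, which contradicts (5.1). $\square$

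**Corollary 5.1.** *Under the assumptions of Theorem 5.1, there is a constant $C'$ such that*
$$\|x(u,0,0)\|^2\le C'\Big(1+\frac{\max_iu_i^q}{\min_iu_i^p}\Big)\qquad\text{for all }u\in(0,1]^n.$$
*The order is best possible: Example 2.1 with $\lambda=h=1$ satisfies $(1+x_i)^2\ge1+(u_i^q+u_j^q)/u_i^p$.*

*Proof.* For the upper bound, take $R^2=1+(1+C)\max_i\mu_i/\min_id_i$. In the example, $t_j=1+x_i+d_jx_j\ge1$, so $x_j\le1$ and $t_j\le x_i+2$. Then (2.3) gives
$$d_ix_i=\frac{\mu_i}{x_i}+\frac{\mu_j}{t_j}\ge\frac{\mu_i+\mu_j}{x_i+2},$$
which is the stated inequality. $\square$

We can now characterize boundedness.

**Theorem 5.2.** *Let $n\ge3$, and fix a regularity class and a schedule. Consider the property that $\{x^k\}$ is bounded for every $P_*$-function on $R^n$ of this class whose CP is solvable.*

(i) *If the class is quasianalytic, the property is equivalent to Condition 2.1.*

(ii) *Otherwise, it is equivalent to Conditions 2.1 and 2.2 together.*

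*Both statements remain true if only monotone functions are admitted.*

*Proof.* Necessity follows from Propositions 3.1 and 3.2, whose examples are monotone. Sufficiency in (i) follows from Theorem 5.1.

Sufficiency in (ii) adapts the argument of [14, Theorem 4.3]. Let $f$ be a continuous $P_*$-function with a solution $v$. Choose $R\ge2(1+\|v\|)$ so that, for large $k$, we have $\rho\le1$, $R\varphi_i(R)\ge\rho$ for all $i$, and (2.4) with $C=8n\kappa C_0$. Consider such a $k$ with $s_m=\|s\|>R$.

If $s_i>R$, then $x_i-v_i\ge s_i/2$, and so $\pi_i(x,v)\le-\frac12s_i\varphi_i(R)$. If $s_i\le R$, then $i\ne m$ and $l_i^+\le\psi_i(R)^+\le\varphi_m(R)/C$. In this case (2.7) and (2.8) give
$$\pi_i(x,v)\le l_i^+\|t\|+C'\rho\le\Big(\frac{\|s\|}{4n\kappa}+C'R\Big)\varphi_m(R),$$
where $C'$ does not depend on $k$. Apply (2.5) and divide by $\varphi_m(R)>0$. We obtain $\|s\|/2\le\|s\|/4+n\kappa C'R$, so $s$ is bounded. $\square$

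**Corollary 5.2.** *Let $n\ge3$, $p>0$, $q\ge1$, and $(a,b,c)\in R^n_{++}\times R^{2n}$. The trajectory along $\theta(a,b,c)$, $\theta\in(0,1]$, is bounded for all solvable $P_*$-problems of a nonquasianalytic class if and only if one of the following holds:*

(B1) $p\le1$;

(B2) $b\le0$ *and* $c>b/2$;

(B3) $b=c=0$ *and* $p\le q$.

*For a quasianalytic class the same is true with* (B3) *replaced by*

(B3′) $b\le0$, $c\ge b/2$, *and* $p\le q$.

*Proof.* Since the trajectory is continuous, it suffices to test the conditions as $\theta\to0$. We have
$$\varphi_i(r)=\theta^pa_i^p\Big(r+\frac{\theta b_i}{2}\Big)+\theta\Big(c_i-\frac{b_i}{2}\Big)-\frac{\theta^qa_i^q}{r},\qquad \psi_j(r)=\frac{\theta b_j}{2}+\frac{\theta^qa_j^q}{r}.\tag{5.2}$$
Let $p\le1$. Uniformly in $R\ge1$, we have $\varphi_i(R)\ge\theta^p(a_i^pR-O(1))$, while $\rho$ and $\psi_j(R)^+$ are $O(\theta^p)$. Hence Conditions 2.1 and 2.2 hold.

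Let $p>1$. Dividing (2.4) by $\theta$ and passing to the limit gives $c_i-b_i/2\ge Cb_j^+/2$ for every $C$. Thus Condition 2.1 forces $b\le0$ and $c\ge b/2$. If some $c_i=b_i/2$, the requirement $\varphi_i(R)\ge0$ also forces $p\le q$. Conversely, under (B2) or (B3′) there is an $\varepsilon>0$ such that, for small $\theta$ and all $R\ge1$,
$$\varphi_i(R)\ge\theta^q(\varepsilon-a_i^q/R),\qquad \psi_j(R)^+\le\theta^qa_j^q/R.$$
So Condition 2.1 holds exactly under (B2) or (B3′).

Under (B2), Condition 2.2 holds because $\rho=O(\theta)$. If instead some $c_i=b_i/2$, then $\varphi_i(R)\le O(\theta^p)$, and Condition 2.2 forces $\rho=O(\theta^p)$. This gives $b=c=0$. Under (B3), Condition 2.2 holds by Remark 2.1. $\square$

## 6. Limiting behavior of the trajectory

The same division between regularity classes governs the accumulation points.

**Theorem 6.1.** *Let $n\ge3$, and fix a regularity class and a schedule. The following statements are equivalent.*

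(a) *For every $P_*$-function on $R^n$ of this class whose CP is solvable, $\{x^k\}$ is bounded and all its accumulation points are Pareto minimal solutions.*

(b) *For every $P_*$-function on $R^n$ of this class whose solution set has a least element, $x^k$ converges to that element.*

(c) *Condition 2.3 holds and, if the class is not quasianalytic, so does Condition 2.2.*

*Proof.* A least element is the only Pareto minimal solution, so (a) implies (b). Propositions 3.1 and 3.2 show that (b) implies (c).

Assume (c), and let the CP be solvable. Theorem 5.2 gives boundedness. Suppose that $x^k\to w$ along a subsequence, and that $v\le w$ is a different solution.

*Quasianalytic classes.* The products $\pi_i(w,v)=-w_if_i(v)-v_if_i(w)$ are nonpositive. By (2.5), $w_if_i(v)=v_if_i(w)=0$ for all $i$. Put
$$K=\{i:v_i<w_i\},\qquad L=\{j:f_j(v)\ne f_j(w)\},\qquad \sigma_j=\operatorname{sign}(f_j(w)-f_j(v)).$$
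Then $f_K(v)=f_K(w)=0$ and $v_L=w_L=0$. Hence $K\cap L=\emptyset$ and $w\in Z_{K,L}(v)$, so (4.1) holds.

If $\sigma_j=1$, then $t_j\to f_j(w)>0$, and $x_j^k=l_j+\mu_j/t_j=O(|l_j|+\mu_j)$. If $\sigma_j=-1$, then $-x_j^k<-l_j\le|l_j|$. Let $r=\frac12\min_{i\in K}w_i$. For $i\in K$ and large $k$ we have $-f_i(x^k)>\varphi_i(r)$. Thus (4.1) gives a constant $C$ with
$$\min_{i\in K}\varphi_i(r)<C\max_{j\in L}(|l_j|+\mu_j)$$
for all large $k$ in the subsequence. This contradicts Condition 2.3.

*Nonquasianalytic classes.* We may assume that $(d,\mu,g,l)/\rho\to(\hat d,\hat\mu,\hat g,\hat l)$. Condition 2.3 gives $\hat\mu=\hat l=0$ and $\hat d_ir+\hat g_i\ge0$ for all $r>0$. In particular $\hat g\ge0$. Condition 2.2 gives $(\hat d_i,\hat g_i)\ne(0,0)$ for each $i$. By (2.8),
$$\limsup_k\frac{\pi_i(x^k,v)}{\rho_k}\le-(w_i-v_i)(\hat d_iw_i+\hat g_i).$$
The right side is nonpositive for all $i$, and negative when $v_i<w_i$. This contradicts (2.5). $\square$

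**Corollary 6.1.** *Let $n\ge3$, $p>0$, $q\ge1$, and $(a,b,c)\in R^n_{++}\times R^{2n}$. For a quasianalytic class, statements* (a) *and* (b) *of Theorem 6.1 hold along the ray $\theta(a,b,c)$, $\theta\to0$, if and only if one of the following holds:*

(L1) $p<1$;

(L2) $b=0$, $c>0$, *and* $q>1$;

(L3) $b=0$, $c\ge0$, *and* $p<q$.

*For a nonquasianalytic class the same is true with* (L3) *restricted to the cases $c=0$ or $p\le1$.*

*Proof.* We use (5.2). If $p<1$, then $\varphi_i(r)\sim\theta^pa_i^pr$ and $|l_j|+\mu_j=O(\theta)$, so Condition 2.3 holds. If $p\ge1$, then $\varphi_i(r)=O(\theta)$, so Condition 2.3 forces $b=0$ and $q>1$. Since $r$ may be arbitrarily small, it also forces $c\ge0$. Given these restrictions, the condition holds for an index $i$ exactly when $c_i>0$ or $p<q$. For nonquasianalytic classes, intersect this list with (B1)–(B3). $\square$

## 7. Final remarks

For $n\ge3$, Theorems 5.2 and 6.1 describe every schedule that retains the boundedness and least element guarantees of [14] for $P_*$-problems. The sufficiency proofs, and the equivalences for quasianalytic classes, are also valid for $n=2$. A third coordinate is essential only to Case 2 of Proposition 3.2. We make no claim about the exact conditions for nonquasianalytic classes when $n=2$.

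The global hypotheses in Theorem 5.1 cannot be localized. Take $n=2$, $p=1$, $q=4$, and $\omega=((\theta,\theta^3),0,0)$, so that Condition 2.3 holds. Consider the following two solvable analytic problems.

1. Let $f_1(x)=f_2(x)=x_1-1-\exp(-x_2)$. By the mean value theorem, $\pi_1(x,z)+\exp(-r)\pi_2(x,z)\ge0$ for some $r$ between $x_2$ and $z_2$. Hence $f$ satisfies (1.1) on each bounded set. Here $\varphi_2(s_2)=\varphi_1(s_1)$.
2. Let $f$ be the gradient of $(x_1-1)^2/(1+x_2)$. It is monotone on the half-plane $x_2>-1$, which contains the orthant. The point $x(\omega)$ minimizes this potential plus $\sum_i(d_ix_i^2/2-\mu_i\log x_i)$. Here $\varphi_2(s_2)=\varphi_1(s_1)^2/4$.

In both problems every solution has $x_1\ge1$. Along a bounded subsequence we would thus eventually have $\varphi_1(s_1)\ge\theta/2$ and $\varphi_2(s_2)\le O(\theta^3)$, which contradicts either identity. Hence $\|x(\omega)\|\to\infty$ in both cases.
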